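# Linear ensemble sampling needs $d\log\log n$ models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many models linear ensemble sampling (ES) needs on a fixed action set over long horizons. For dimension $d\ge C$ and horizon $n$ with $\log n\ge d^C$, the answer is $\Theta(d\log\log n)$. The main result is the lower bound: with $m=cd\log\log n$ models, there is a set of $O(\log n)$ actions on which ES has regret at least $n^{0.99}$ with probability $0.9$. The proof shows that a fixed action set can make ES execute a program that inspects the ensemble and steers every model into pessimism. A short complementary argument gives the matching upper bound for the unmodified algorithm.

## 1 Introduction

This paper concerns the number of models that ensemble sampling (Lu and Van Roy, 2017) must store in a stochastic linear bandit with a fixed action set. ES fits $m$ regression models to independently perturbed copies of the data. In each round it acts greedily for one of them, drawn at random. Memory and update time both grow with $m$.

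Janz, Akhavan and Szepesvári (2026), henceforth JAS, proved that $m$ of order $d\log n$ gives the $\tilde O(d^{3/2}\sqrt n)$ regret of Thompson sampling. They also showed that $m\le d/2$ can give linear regret. Hwang and Oh (2026) asked how closely ES can approach this $\Omega(d)$ barrier, and reached $d\log d+d\log\log n$ with a modified algorithm that periodically redraws its ensemble.

These results leave open whether the ensemble must grow with the horizon at all. One might also guess $d+\log\log n$, since JAS control any single direction with $O(\log\log n)$ models. *We show that the two factors multiply: over long horizons, order $d\log\log n$ models are necessary and sufficient.*

| Paper | Ensemble size | Regret | Notes |
|---|---|---|---|
| Janz, Litvak and Szepesvári (2024) | $d\log n$ | $\tilde O(d^{5/2}\sqrt n)$ | symmetrised ensemble |
| Lee and Oh (2024) | $k\log n$ | $\tilde O(d^{3/2}\sqrt n)$ | $k$ actions |
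| JAS | $d\log n$ | $\tilde O(d^{3/2}\sqrt n)$ | |
| Hwang and Oh (2026) | $d\log(d\log n)$ | $\tilde O(d^{3/2}\sqrt n)$ | ensemble is redrawn |
| Theorem 2 | $d\log(d\log n)$ | $\tilde O(d^{3/2}\sqrt n)$ | algorithm of JAS |
| JAS | $d/2$ | $\ge n/4$ | unit ball |
| **Theorem 1** | $cd\log\log n$ | $\ge n^{0.99}$ | $O(\log n)$ actions, $\log n\ge d^C$ |

*Table 1: Upper and lower bounds at constant confidence.*

**Technical contributions.** An adaptive design can bias a least-squares estimate (Lai and Wei, 1982; Khamaru et al., 2021; Lattimore, 2023), and Hamidi and Bayati (2020) used bias to defeat uninflated Thompson sampling. We need to bias all $m$ models at once. An experimenter who sees the ensemble can do so using $O(m/d)$ scales in each coordinate. Our strategy for this adapts the barrier potential of Bansal and Spencer (2019), which descends from Batson, Spielman and Srivastava (2012).

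The main difficulty is that the bandit problem contains no such experimenter. The action set is chosen in advance, and each action maximises a linear function given by a single model. Moreover, an action whose selection depends on some direction also measures that direction, which disturbs the values being inspected. Our main technical contribution is to compile the experimenter into a fixed action set. A program of size $H$ runs within $\exp(H^{O(1)})$ rounds.

**Proof insight and outlook.** The step that makes this possible reads the ensemble while barely changing it. An auxiliary coordinate is measured until its most extreme model sits on a threshold. We then add the quantity to be read, multiplied by a small $\varepsilon$. If that pushes the model over the threshold, a Brownian excursion begins, and it becomes macroscopic with probability of order $\varepsilon$. The information gained about the quantity is only of order $\varepsilon^2$. Repetition therefore gives a reliable reading at negligible cost. The Brownian embedding of JAS makes this argument precise.

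Our constants are very large. The result limits what can be proved about ES and does not predict failure at practical horizons.

## 2 Notation and problem setting

We write $[m]=\{1,\dots,m\}$, $\|x\|_A^2=x^\top Ax$, $\mathrm{Id}$ for the identity and $e_i$ for the coordinate vectors. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Linear bandits.** An instance consists of a closed subset $\mathcal X$ of the unit ball of $\mathbb R^d$ and a vector $\theta_\star$ in that ball. Playing $X_t\in\mathcal X$ yields $Y_t=\langle X_t,\theta_\star\rangle+\eta_t$, where $\eta_t$ is $1$-subgaussian given the past and $X_t$. With $x_\star$ an optimal action and $\Delta(x)=\langle x_\star-x,\theta_\star\rangle$, the regret is $R_n=\sum_{t\le n}\Delta(X_t)$.

## 3 Ensemble sampling

**Algorithm description.** We study the algorithm of JAS, with parameters $m,\lambda,\bar\gamma,\delta$. Let $\zeta^j\in\mathbb R^d$ and $\xi_t^j\in\mathbb R$ be freshly drawn standard Gaussians, and put
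$$V_t=\lambda\,\mathrm{Id}+\sum_{s\le t}X_sX_s^\top,\qquad S_t^j=\sqrt\lambda\,\zeta^j+\sum_{s\le t}X_s\xi_s^j,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}X_sY_s,$$
$$\beta_t=\sqrt\lambda+\sqrt{2\log(1/\delta)+\log\det(V_t/\lambda)},\qquad \theta_t^j=\hat\theta_t+\bar\gamma\beta_tV_t^{-1}S_t^j .$$
In round $t$, ES draws $J_t$ uniformly from $[m]$ and plays a maximiser of $\langle x,\theta_{t-1}^{J_t}\rangle$ over $\mathcal X$. Any tie-breaking rule is allowed.

**Current state of the art.** Call the parameters *standard* if $n\ge\max\{2,d\}$, $\delta<1/4$, $\lambda\ge80$ and $\bar\gamma=40$. For standard parameters and $m\ge2000d\log(n/\delta)$, JAS prove that with probability at least $1-4\delta$,
$$R_n\le C\beta_{n-1}\,d\log(n/\delta)\sqrt n.\tag{1}$$
We use three of their intermediate results.

- **(J1) Embedding.** Let $\xi_0,\dots,\xi_n$ be fresh standard Gaussians in $\mathbb R^m$, and let each scalar $D_s$ be determined before $\xi_s$ is drawn. On an extended probability space there is a standard $m$-dimensional Brownian motion $B$ with $\sum_{s\le t}D_s\xi_s=B(\sum_{s\le t}D_s^2)$ for all $t$.
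- **(J2) One direction.** Fix $u\ne0$. Except with probability $C\log(n+1)e^{-m/40}$, at every $t<n$ at least $m/10$ models have $\langle u,S_t^j\rangle\ge\|u\|_{V_t}/10$. This is their exceedance theorem with $c=p=1/10$.
- **(J3) Regret.** Take standard parameters. Suppose that with probability $1-\delta$, for all $t<n$ and all $u\ne0$, at least $m/10$ models have $\langle u,S_t^j\rangle\ge\|u\|_{V_t}/40$. Then (1) holds with probability $1-4\delta$.

## 4 Results

**Theorem 1 (Lower bound on the ensemble size).** *There is a universal constant $C$ with the following property. Suppose that*
$$C\Big(\frac md+\log m\Big)\le\log\log n\le\frac mC,\tag{2}$$
*and that $\lambda,\bar\gamma\in[1,\log n]$ and $\delta\in[1/n,1)$. Then there are a set $\mathcal X$ of $O(\log n)$ actions and a unit vector $\theta_\star$ such that, for every admissible reward noise,*
$$\mathbb P(R_n\ge n^{0.99})\ge0.9.$$

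**Theorem 2 (Matching upper bound).** *For standard parameters and $m\ge C\big(d\log(d\log(n/\delta))+\log(1/\delta)\big)$, the bound (1) holds on every instance with probability at least $1-4\delta$.*

Fix $\lambda=80$, $\bar\gamma=40$ and $\delta=1/8$. Let $m_\star(d,n)$ be the least $m_0$ such that every $m\ge m_0$ gives $\mathbb P(R_n<n^{0.99})\ge1/2$ on every instance.

**Corollary 3.** *If $d\ge C$ and $\log n\ge d^C$, then $m_\star(d,n)=\Theta(d\log\log n)$.*

*Proof.* For small $c$, the size $m=\lfloor cd\log\log n\rfloor$ satisfies (2). Theorem 2 gives the other direction, since $\log d\le\log\log n$. ∎

Put differently, an ensemble of size $m\ge Cd\log d$ has a lifetime of $\exp\exp\Theta(m/d)$ rounds. An ensemble that is too small for the right-hand inequality in (2), but larger than a universal constant, fails at a shorter horizon.

The hard instance depends on $n$ and on the parameters of ES, but not on its random draws. It works with Gaussian reward noise and with no reward noise.

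## 5 Proof of Theorem 1

We state four reductions here and prove them in the appendix. By leaving coordinates unused, we may assume $d\le m$. Condition (2) forces $d$ and $m$ to be large, and $o(1)$ refers to $m\to\infty$, uniformly in the other parameters.

In this section and Appendices A–E we rescale by putting $x_t=X_t/\sqrt\lambda$ and redefining
$$V_t=\mathrm{Id}+\sum_{s\le t}x_sx_s^\top,\qquad S_t^j=\zeta^j+\sum_{s\le t}x_s\xi_s^j.$$
We often omit the time index. For a set $I$ of coordinates, $V_I$ and $S_I^j$ are the restrictions to $I$, and $\phi_I^j=V_I^{-1}S_I^j$. A *test* is an affine function $\ell=\langle a_\ell,\cdot\rangle+\ell(0)$, and $a_\ell$ is its *slope*.

**An experimenter who sees the ensemble.** An *ideal ensemble* starts from $V=\mathrm{Id}$ and $S^j=\zeta^j$. *Playing* a vector $a$, of any length, adds $aa^\top$ to $V$ and $a\xi^j$ to $S^j$, with fresh Gaussian noise. Write $\phi^j=V^{-1}S^j$ and $[\ell]=\max_j\ell(\phi^j)$.

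A *branching program* in state $q$ at step $k$ finds out whether $[\ell_{k,q}]\le0$. It moves to a state $q'$ determined by $k$, $q$ and the answer, and then plays $a_{k,q'}$. It has *size* $H$ if it has at most $H$ steps and $H$ states, all its vectors and slopes have length at most $e^H$, and all its tests have $|\ell(0)|\le H$.

A run is *tame* if every evaluated test has $|[\ell]|\ge1/H$, and all vectors and slopes listed for a step have $V^{-1}$-norm at most $H$ when that step starts. One coordinate $\mathsf z$ is the *target*. A run *wins* if it is tame and ends with $\phi^j_{\mathsf z}\le-1/m$ for every $j$.

**Lemma 4 (Steering).** *For $1\le p\le m$ there is a branching program on $p+2$ coordinates, of size $H$ with $\log H\le C(m/p+\log m)$, that wins with probability at least $0.97-o(1)$.*

**Storing the state in the ensemble.** A *straight-line program* is a list of instructions
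$$\text{if }[\ell]\le0\text{ for all }\ell\in\mathcal T\text{ and }[\ell_0]>0,\text{ then play }a,$$
where $|\mathcal T|\le3$. Size is defined as above. A run of a program of size $P$ is *tame* if the following hold at the start of each instruction:

1. The vector $a$ and all slopes have $V^{-1}$-norm at most $P$.
2. Each test satisfies $a_\ell^\top V^{-1}a=0$.
3. The condition is decided with margin $2$. That is, either $[\ell_0]\ge2$ and $[\ell]\le-2$ on $\mathcal T$, or $[\ell_0]\le-2$, or $[\ell]\ge2$ for some $\ell\in\mathcal T$.

Winning is defined as before.

**Lemma 5 (Memory).** *A branching program of size $H\ge m$ can be converted to a straight-line program of size $H^{50}$ on four more coordinates, losing $o(1)$ in winning probability.*

**Changing menus with a fixed action set.** A *menu* is a set of at most three tests, one of which is the zero function. A *schedule* is a list of menus $A_1,\dots,A_K$, with size again defined as above. Reserve two coordinates $\mathsf o,\mathsf c$, and let $I$ contain the others.

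We will divide the first rounds of ES into $K$ deterministic consecutive *phases*. For a schedule of size $G$, phase $k$ is *moderate* if, when it starts, all slopes in $A_k$ have $V_I^{-1}$-norm at most $G$.

**Proposition 6 (Menus).** *Take a schedule on $I$ of size $G\ge m$, with $G^{100}\le\log n$. There are a set of $O(\log n)$ actions and a choice of phases such that, for $\theta_\star=e_{\mathsf o}$, the following hold with probability $1-o(1)$. Whenever phases $1,\dots,k$ are moderate:*

- **(M1)** *Each round of phase $k$ is either* active *or* stray*, as determined by $t$ and $x_t$. The stray rounds satisfy $\sum\|x_{t,I}\|^2\le e^{-G}$.*
- **(M2)** *In an active round, $x_{t,I}=\alpha_ta_\ell$ for some $0<\alpha_t\le e^{-G}$ and some nonzero $\ell\in A_k$ whose value at $\phi_I^{J_t}$ is within $1/G$ of the largest in $A_k$. We say that $\ell$ receives* weight *$\alpha_t^2$.*
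- **(M3)** *Either the total weight in phase $k$ is at least $G$, or at some time in the phase $\ell(\phi_I^j)\le1/G$ for all $\ell\in A_k$ and all $j$.*

*Moreover, if all phases are moderate and the last ends with $\phi^j_{I,\mathsf z}\le-1/(2m)$ for all $j$, then $R_n\ge n^{0.99}$.*

**Reading without disturbing.** The last reduction contains the excursion argument from the introduction.

**Proposition 7 (Compilation).** *Take a straight-line program of size $P\ge m^C$ that wins with probability $\pi$. There is a schedule on three more coordinates, of size $G=P^{O(1)}$, with the following property when $G^{100}\le\log n$. On the instance of Proposition 6, with probability at least $\pi-o(1)$, all phases are moderate and the last ends with $\phi^j_{I,\mathsf z}\le-1/(2m)$ for all $j$.*

**Putting things together.** Apply Lemma 4 with $p=d-11$, then Lemma 5 and Proposition 7, enlarging the size bounds where needed. The result is a schedule on $d-2$ coordinates with $\log G\le C(m/d+\log m)$. By (2), $G^{100}\le\log n$. Proposition 6 now gives $R_n\ge n^{0.99}$ with probability at least $0.97-o(1)\ge0.9$. ∎

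## 6 Conclusions

The factor $\log n$ in the ensemble size of JAS can be lowered to $\log\log n$ over long horizons, and no further.

Our lower bound needs $\log n\ge d^C$, so it does not decide whether $d\log d$ models are necessary when $n$ is polynomial in $d$. It also does not cover symmetrised or redrawn ensembles. The compilation argument does not depend on the particular steering program, and may be useful for other algorithms with persistent perturbations.

## Organisation of the appendix

Appendix A collects concentration and perturbation estimates. Appendices B and C concern the ideal ensemble and prove Lemmas 4 and 5. Appendices D and E concern ES itself and prove Propositions 6 and 7. Appendix F proves Theorem 2.

## A Preliminaries

We use the self-normalised inequality of Abbasi-Yadkori et al. (2011). For predictable $x_s$, conditionally $1$-subgaussian $\eta_s$ and $A_t=a\,\mathrm{Id}+\sum_{s\le t}x_sx_s^\top$, with probability $1-\alpha$,
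$$\Big\|\sum_{s\le t}x_s\eta_s\Big\|_{A_t^{-1}}^2\le2\log(1/\alpha)+\log\det(A_t/a)\quad\text{for all }t.\tag{3}$$

Call an event *very likely* if it fails with probability at most $(\log n)^{O(1)}e^{-cm}$. By (2), any $(\log n)^{O(1)}$ such events hold together with probability $1-o(1)$. We work on their intersection without further comment.

For each coordinate $i$, (J1) gives a Brownian motion $B_i$ with $(S_i^j)_j=B_i(V_{ii})$. We never need independence between different $B_i$. Put $z_i^j=S_i^j/\sqrt{V_{ii}}$ and $E_t=\sum_{s\le t}x_s\eta_s$. Let $\iota\le1/100$ be a universal constant, to be fixed in Appendix D.

**Lemma 8.** *Each of the following is very likely.*

*(a) For all $v\in[1,n+1]$, $\|B_i(v)\|/\sqrt{mv}\in[0.99,1.01]$ and $|\sum_jB_i^j(v)|\le\iota m\sqrt v$.*

*(b) For a given $I$ and all times, $\|S_I^j\|_{V_I^{-1}}$ and $\|E_I\|_{V_I^{-1}}$ are at most $m+\sqrt{\log\det V_I}$. Also $|E_i|\le m\sqrt{V_{ii}}$.*

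*(c) Fix $I$, a time $t'$, a number $\omega$ and a predictable selection of later rounds. In the norm given by $V_{t',I}^{-1}$, as long as the selected rounds have $\sum\|x_{s,I}\|^2\le\omega$, they have $\|\sum x_{s,I}\xi_s^j\|\le m\sqrt\omega$ for all $j$.*

*(d) On an interval of length $(\log n)^{O(1)}$, a standard $m$-dimensional Brownian motion satisfies $\|B(u)-B(u')\|_\infty\le m|u-u'|^{1/4}$ whenever $|u-u'|\le1$.*

*Proof.* For (a), use Gaussian concentration on a geometric grid of ratio $1+c\iota^2$, and Lévy's maximal inequality between grid points. The first part of (b) follows from (3) and $\|\zeta^j\|\le3\sqrt m$. For the second part, apply (3) in one dimension with each $a=4^k\le n+1$. For (c), stop before the sum exceeds $\omega$. Each of the at most $m$ whitened coordinates is then a Brownian motion run for time at most $\omega$, and very likely stays within $\sqrt{m\omega}$ of zero. Part (d) holds because the $1/4$-Hölder seminorm of scalar Brownian motion on $[0,2]$ has Gaussian tails. ∎

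Given a partition of the coordinates, let $\bar V$ be the block-diagonal part of $V$. The *coupling* of the partition is $\varrho=\|\bar V^{-1/2}(V-\bar V)\bar V^{-1/2}\|$. If $\varrho\le1/2$, a Neumann series gives
$$|a^\top(V^{-1}-\bar V^{-1})S|\le2\varrho\,\|a\|_{\bar V^{-1}}\|S\|_{\bar V^{-1}}.\tag{4}$$
A set of rounds contributes at most $\sum\|x_{s,A}\|_{V_A^{-1}}\|x_{s,A'}\|_{V_{A'}^{-1}}$ to the coupling of two blocks $A,A'$. By Cauchy–Schwarz, it also contributes at most $(\sum\|x_{s,A}\|^2)^{1/2}$. We use the first bound for active rounds and the second for stray rounds.

## B Steering all models (proof of Lemma 4)

**The moves.** The coordinates are the target $\mathsf z$, a sampler $\mathsf s$ and work coordinates $1,\dots,p$. Each play is supported on $\{\mathsf s\}$ or on $\{\mathsf z,i\}$ for one work coordinate $i$. Define
$$r_i=V_{i\mathsf z}/V_{ii},\qquad \Sigma=V_{\mathsf{zz}}-\sum_ir_i^2V_{ii},\qquad U_j=S_{\mathsf z}^j-\sum_ir_iS_i^j.$$
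For the work coordinate $i$ in use, let $Y_j=S_i^j/\sqrt{V_{ii}}$. The normal equations give
$$U_j=\Sigma\phi_{\mathsf z}^j,\qquad Y_j=\sqrt{V_{ii}}\,(\phi_i^j+r_i\phi_{\mathsf z}^j).\tag{5}$$
The *move with sign* $\chi\in\{-1,0,1\}$ plays $\sqrt{V_{ii}}(e_i+r_ie_{\mathsf z})+2\chi e_{\mathsf z}$. It adds $\chi/\sqrt{V_{ii}}$ to $r_i$, doubles $V_{ii}$, and gives
$$\Sigma'=\Sigma+2\chi^2,\qquad U'=U+\chi(\xi-Y),\qquad Y'=(Y+\xi)/\sqrt2.$$
In particular, $Y$ is always a standard Gaussian vector.

A *stage* is a move with sign $0$ followed by a move with sign $\pm1$. Let $\kappa$ be a large integer constant. We run $20\kappa m$ stages, spending at most $L=\lceil20\kappa m/p\rceil$ on each work coordinate in turn. After $k$ stages, put
$$g_j=1-\frac{k}{10\kappa m}-\frac{U_j}{\kappa\sqrt m},\qquad \Phi=\sum_jg_j^{-4},\qquad w_j=g_j^{-5}.$$
The ensemble is *safe* if all $g_j>0$ and $\Phi\le100m$. Below, $Y$ and $\xi$ refer to the second move of a stage. Its sign $\chi$ is the sign of an estimate of $\langle w,Y\rangle$.

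By a fourth-moment bound and a union bound, with probability $1-o(1)$ every stage has $\|Y\|_8^8,\|\xi\|_8^8\le200m$, and initially $\|U\|_\infty\le\log m$. On this event $|U_j|,|Y_j|\le m^2$ at every stage.

**Estimating $\langle w,Y\rangle$.** Each stage takes $m^{20}$ samples. For the $h$th sample of the run, play $m^{100h}e_{\mathsf s}$. With probability $1-o(1)$ over the whole run, the following hold:

- The values $D_j=m^{100h}\phi_{\mathsf s}^j$ lie in $[-m/2,m/2]$ and equal the fresh noise of this play up to $m^{-90}$.
- The largest value, $D_J$, exceeds the others by at least $m^{-40}$.
- In each stage, every index occurs as $J$ with frequency $1/m\pm m^{-9}$.

For $Z\in\{U,Y\}$ we then have
$$\max_j(D_j+m^{-43}Z_j)-\max_jD_j=m^{-43}Z_J.$$
By (5), tests can compare these maxima with every threshold in $m^{-60}\mathbb Z\cap[-m,m]$. This reveals $U_J$ and $Y_J$ to within $2m^{-17}$.

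In a safe ensemble, $w_jY_j$ and its derivatives in $(U_j,Y_j)$ are at most $m^2$ in absolute value. The program rounds each estimate of $w_JY_J$ to $m^{-15}\mathbb Z\cap[-m^2,m^2]$ and keeps the running sum. It thus obtains $\langle w,Y\rangle$ to within $m^{-4}$.

**Size and tameness.** The program follows a fixed timetable of at most $m^{83}$ steps, with a constant test in steps that need none. Its state holds the signs used on the current work coordinate, which determine $r_i$, and $O(1)$ numbers from grids of size $m^{O(1)}$. Since $|r_i|\le2$ and $V_{ii}\le4^L$, all vectors and slopes have $V^{-1}$-norm at most $2^Lm^C$.

Given the past before a sample, each model's value in each of the ensuing tests has density at most $1$. Hence, for $H=2^Lm^C$ with $C$ large, the program has size $H$ and is tame with probability $1-o(1)$.

**The barrier.** A stage decreases $g_j$ by
$$\Delta_j=\frac{\chi(\xi_j-Y_j)+1/(10\sqrt m)}{\kappa\sqrt m}.$$
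Suppose the ensemble is safe and the events above hold. Then $g_j\ge(100m)^{-1/4}$ and $\|\Delta\|_8\le Cm^{-3/8}/\kappa$, so $|\Delta_j|\le g_j/10$. Taylor's theorem and Hölder's inequality give
$$\Phi'-\Phi\le4\langle w,\Delta\rangle+20\sum_jg_j^{-6}\Delta_j^2,\qquad \sum_jg_j^{-6}\Delta_j^2\le\|w\|\,\Phi^{1/4}\|\Delta\|_8^2\le\frac{C\|w\|}{\kappa^2\sqrt m}.$$
With $\hat w=w/\|w\|$ and $\kappa$ large, it follows that
$$\Phi'-\Phi\le\frac{4\|w\|}{\kappa\sqrt m}\Big(\chi\langle\hat w,\xi\rangle-\min\{1,|\langle\hat w,Y\rangle|\}+\frac15\Big)+m^{-4}.\tag{6}$$

Let $\Psi$ start at $3m$. Its increment is the first term on the right of (6) in stages that start safe, and zero otherwise. Given the start of a stage, $\chi\langle\hat w,\xi\rangle$ is standard normal, and $\langle\hat w,Y\rangle$ is Gaussian with variance $1/2$. The latter exceeds $1/2$ in absolute value with probability at least $0.47$. So $\Psi$ is a supermartingale.

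Stop $\Psi$ when it leaves $[0,100m]$. Since $\|w\|\le\Phi^{5/4}$, its expected undershoot is $O(m^{3/4}\log m)$. It therefore leaves at the top with probability at most $0.03+o(1)$.

On the events above, initially $\Phi\le2m$, and (6) gives $0<\Phi\le\Psi$ up to and including the first unsafe time. Thus the ensemble stays safe with probability at least $0.97-o(1)$. At the end, $g_j>0$ means $U_j<-\kappa\sqrt m$, while $\Sigma=1+40\kappa m$. By (5), $\phi_{\mathsf z}^j\le-1/m$. ∎

## C Storing the state (proof of Lemma 5)

Number the states by $[H]$. Add two registers, each a pair of coordinates $(\mathsf p,\mathsf q)$, and let step $k$ write to register $k\bmod2$. Put $R=H^{10}$, $\Lambda_k=R^{2k+2}$ and $u_q=e_{\mathsf p}-qe_{\mathsf q}$. The register written at step $k$ *shows $q$* if both tests $\ell=\pm H^6\Lambda_k\langle u_q,\cdot\rangle-3$ have $[\ell]\le0$.

Replace step $k$ by the following instructions, taking $\ell_0\equiv2$ where it is not needed.

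1. Play $\Lambda_ke_{\mathsf p}$ and $\Lambda_ke_{\mathsf q}$ in the new register.
2. For each state $q$ and each possible answer: if the old register shows $q$ and $[2H\ell_{k,q}]$ gives that answer, play $R\Lambda_ku_{q'}$ in the new register, where $q'$ is the successor state.
3. For each $q'$: if the new register shows $q'$, play $a_{k,q'}$.

A step $0$ performs item 1 and writes the initial state unconditionally.

Suppose inductively that earlier steps were simulated correctly. Then exactly one state $q$ is written at step $k$. The register's earlier information is at most $\Lambda_k^2\mathrm{Id}$, so its block of $V$ satisfies
$$\Lambda_k^2(\mathrm{Id}+R^2u_qu_q^\top)\preceq V\preceq\Lambda_k^2(2\,\mathrm{Id}+R^2u_qu_q^\top).$$
By (3), very likely $\|S^j\|_{V^{-1}}\le2H$ on this block at all times. So $|\langle u_q,\phi^j\rangle|\le2H/(R\Lambda_k)$, and both tests for $q$ are at most $-2$.

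Now let $q'\ne q$. Pairing $u_{q'}$ with $qe_{\mathsf p}+e_{\mathsf q}$ gives $\|u_{q'}\|_{V^{-1}}\ge1/(2H\Lambda_k)$. Given the past before step $k$, the fresh part of $S^1$ has covariance at least $V/2$. Hence one of the tests for $q'$ is at least $2$, except with probability $CH^{-5}$. A union bound over steps and states gives correct simulation, with margin $2$, with probability $1-o(1)$.

The matrix $V$ is block diagonal with respect to the two registers and the original coordinates. No instruction tests the block in which it plays, so $a_\ell^\top V^{-1}a=0$. There are $O(H^2)$ instructions, all $V^{-1}$-norms are at most $R^4$, and all lengths are at most $e^{H^2}$. ∎

## D Menus from a fixed action set (proof of Proposition 6)

**The action set.** Put
$$\sigma=n^{-1/200},\qquad \nu=\frac1{2\sqrt\lambda},\qquad \epsilon=G^{-20},\qquad Q=G^{50}.$$
Note that $e^{KQ}=n^{o(1)}$. Let $t_0=\lceil\sigma^{-2}e^{-Q}\rceil$, and let phase $k\ge1$ end at $t_k=\lfloor\sigma^{-2}e^{12kQ}\rfloor$. Phase $1$ starts at round $1$. Put $\rho_t=\bar\gamma\beta_t/\sqrt\lambda$. Let $\rho$ be its value when the log-determinant is replaced by $\log(\nu^2t_0/2)$, so that $1\le\rho\le C(\log n)^{3/2}$.

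Let $y$ range over $0$ and the numbers $\pm(1+\iota)^h$, $h\in\mathbb Z$, with $|y|\in[1/n,m]$. *Band $k$* consists of those $y$ with $e^{-(3k-1)Q}\le|y|\le e^{-(3k-2)Q}$. For $y$ in band $k$ allow any $\ell\in A_k$. For other $y$ allow only $\ell=0$. The rescaled actions are
$$x(y,\ell)=\nu e_{\mathsf o}+\sigma\big[2ye_{\mathsf c}-\rho y^2e_{\mathsf o}+\epsilon y^2(a_\ell+\rho\,\ell(0)e_{\mathsf o})\big],$$
$$x_\star=\nu e_{\mathsf o}+\sigma e^{-100KQ}\big[e_{\mathsf z}+\rho e_{\mathsf o}/(4m)\big].$$
There are $O(\log n)$ of them, and after multiplication by $\sqrt\lambda$ they lie in the unit ball. Every action other than $x_\star$ has gap at least $\sigma e^{-100KQ}/(4m)=n^{-1/200-o(1)}$.

A round $t>t_0$ of phase $k$ is active if it plays $x(y,\ell)$ with $y$ in band $k$ and $\ell\ne0$. In that case $\alpha_t=\sigma\epsilon y^2$. All other rounds are stray.

Write $\theta^j=e_{\mathsf o}+\rho\psi^j$, so that
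$$\psi^j=\frac{\rho_t}\rho V^{-1}\Big(S^j+\frac{E-\sqrt\lambda e_{\mathsf o}}{\bar\gamma\beta_t}\Big).$$
Relative to $x(0,0)$, and in units of $\sigma\rho$, model $j$ gives $x(y,\ell)$ the score
$$2y\psi_{\mathsf c}^j-y^2\theta_{\mathsf o}^j+\epsilon y^2\big(\langle a_\ell,\psi^j\rangle+\ell(0)\theta_{\mathsf o}^j\big).\tag{7}$$
The model will choose $y\approx\psi_{\mathsf c}^j$. This value shrinks as $\mathsf c$ is learned, so the bands are visited in order.

**Step 1: an induction over rounds.** Let $v=V_{\mathsf{cc}}$ and $r=V_{\mathsf{oc}}/\sqrt{V_{\mathsf{oo}}v}$. Let $\varrho$ be the coupling of $I$ with $\{\mathsf o,\mathsf c\}$. We claim that for $t\ge t_0$,
$$v\asymp\sqrt{1+\sigma^2t},\qquad |r|\le C\iota\le\tfrac1{10},\qquad \varrho\le G^{-15},\qquad V_I\preceq e^{3G}\mathrm{Id},\tag{8}$$
with constants independent of $\iota$. The claim is made for as long as all phases begun are moderate and $x_\star$ is not played after $t_K$. It holds at $t_0$, because the total information gained outside $\mathsf o$ by then is at most $e^{-G}$.

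Assume (8) up to time $t$. Hadamard's inequality gives $1\le\rho_t/\rho\le25$, and also $\rho_t/\rho\le1+G^{-40}$ when $t\le t_K$. By Lemma 8(a,b), the $V^{-1}$-norms of $S^j$ and $E-\sqrt\lambda e_{\mathsf o}$ are $O(G)$. Also $\beta_t\ge c\sqrt{\log n}$. So, by (4), for $a$ supported on either block $A$,
$$\big|\langle a,\psi^j\rangle-(\rho_t/\rho)\langle a,\phi_A^j\rangle\big|\le G^{-12}\|a\|_{V_A^{-1}}.\tag{9}$$
In particular, $|\theta_{\mathsf o}^j-1|\le n^{-c}$ and
$$\sqrt v\,\psi_{\mathsf c}^j=\frac{\rho_t}\rho\cdot\frac{z_{\mathsf c}^j-rz_{\mathsf o}^j}{1-r^2}+o(1).\tag{10}$$
By Lemma 8(a), these $m$ numbers have root mean square in $[0.8,30]$ and mean $O(\iota)$.

The score (7) equals $2y\psi_{\mathsf c}^j-y^2$ up to $(y^2+1/v)/G$. For the current and earlier bands this follows from moderation. For later bands it follows from $y^2\le Ce^{-2Q}/v$ and $\|a_\ell\|\le e^G$. Until $t_K$, the same estimate covers $x_\star$, counted as $y=0$. Comparing with the grid point nearest to $\psi_{\mathsf c}^j$ shows that every maximiser satisfies
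$$|y-\psi_{\mathsf c}^j|\le2\iota\big(|\psi_{\mathsf c}^j|+v^{-1/2}\big).\tag{11}$$
Thus, conditionally on the past, the next round has
$$\mathbb E y^2\asymp1/v,\qquad |\mathbb Ey|\le C\iota/\sqrt v,\qquad |y|\le C\sqrt{m/v}.\tag{12}$$

We now recover (8). Since $|x_{s,\mathsf c}|\le2\sigma m$ always, Azuma's inequality shows that $\sum x_{s,\mathsf c}$ and $\sum x_{s,\mathsf c}^2$ very likely stay within $o(\sqrt t)$ and $o(\sigma\sqrt t)$ of their compensators. Let $\bar v$ be one plus the second compensator. Then $v=(1+o(1))\bar v$, and by (12) each round after $t_0$ adds $\Theta(\sigma^2)$ to $\bar v^2$. This gives the first claim in (8).

The first compensator is at most $C\iota\sum_s\sigma/\sqrt{v_s}+o(\sqrt t)\le C\iota\sqrt{tv}$ in absolute value. As $x_{s,\mathsf o}=(1+o(1))\nu$, the second claim follows.

By (12), earlier bands are never used in phase $k$, and no band is used after $t_K$. In phase $k$, later bands contribute at most
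$$t_k\sigma^2e^{-4(3k+1)Q}e^{2G}\le e^{2G-4Q}$$
to $\sum\|x_{s,I}\|^2$. The plays of $x_\star$ and the rounds up to $t_0$ contribute at most $3e^{2G-Q}$. This proves (M1).

Active rounds have
$$\alpha_s\le C\epsilon m\sigma/v_s\le C\epsilon m\,(s+\sigma^{-2})^{-1/2}.\tag{13}$$
Their total weight is therefore $O(KQ)$, which gives $V_I\preceq e^{3G}\mathrm{Id}$. Finally,
$$\varrho\le C\sum_{s\le t}\frac{\epsilon mG\sigma}{v_s}\Big(\frac1{\sqrt t}+\frac{\sigma\sqrt m}{\sqrt{v_sv_t}}\Big)+\sqrt{Ge^{-G}}\le C\epsilon m^{3/2}G\le G^{-15}.$$
This closes the induction.

During phase $k$, (9) shows that the last bracket in (7) is $\ell(\phi_I^j)\pm G^{-10}$ for each $\ell\in A_k$. For its chosen $y$, the model maximises this bracket. This proves (M2).

**Step 2: every model gets its turn.** Cut the range $(12k-7)Q\le\log(\sigma^2t)\le(12k-5)Q$ into at least $Q/m^2$ *windows* of the form $[t',t'e^{m^2}]$. Fix a window and a model $j$, and let $\tau_i=t'e^{im}$ for $0\le i<m$.

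On $[\tau_i,2\tau_i]$, the values of $v$ and $V_{\mathsf{oo}}$ lie in deterministic ranges of bounded ratio. For $i\ge1$, subtract from $B_{\mathsf c}^j$ and $B_{\mathsf o}^j$ their values at the right ends of the preceding ranges. By Lemma 8(a), this changes $z_{\mathsf c}^j$ and $z_{\mathsf o}^j$ by $o(1)$. For each of the two motions, the resulting pieces are independent over $i$.

With probability at least a universal $p_0>0$, a normalised piece of $B_{\mathsf c}^j$ exceeds $2$ on its whole range. For a universal $C_1$, a normalised piece of $B_{\mathsf o}^j$ stays in $[-C_1,C_1]$ with probability at least $1-p_0/4$. Apply Hoeffding's inequality to each sequence separately. It is very likely that some $i$ has both properties.

Now fix $\iota$ so small that $|r|\le1/(4C_1)$. By (10) and (11), throughout this $[\tau_i,2\tau_i]$ model $j$ chooses $|y|\in[\tfrac12,C\sqrt m]/\sqrt v$, which is in band $k$. It is very likely selected in at least $\tau_i/(2m)$ of these rounds, each having $(\sigma\epsilon y^2)^2\ge c\epsilon^2/\tau_i$.

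The ensemble on $I$ barely moves within a window. Indeed, (13) and (M1) give $\sum\|x_{s,I}\|^2_{V_{t',I}^{-1}}\le G^{-30}$, and
$$\phi_{t,I}^j-\phi_{t',I}^j=V_{t,I}^{-1}\sum_{t'<s\le t}x_{s,I}\big(\xi_s^j-\langle x_{s,I},\phi_{t',I}^j\rangle\big).$$
By Lemma 8(b,c), each $\ell(\phi_I^j)$ with $\ell\in A_k$ changes by at most $G^{-10}$.

So if some $\ell(\phi_I^j)>1/G$ at the start of a window, that window has weight at least $c\epsilon^2/m$. If this happens in every window, the phase has weight at least $c\epsilon^2Q/m^3\ge G$. This proves (M3).

**Step 3: the optimal action is abandoned.** Suppose the last phase ends with $\phi_{I,\mathsf z}^j\le-1/(2m)$ for all $j$. By (9), every model has $\psi_{\mathsf z}^j+\theta_{\mathsf o}^j/(4m)<0$, and so strictly prefers $x(0,0)$ to $x_\star$. No band is used either. Hence $V_I$ and $S_I^j$ stay unchanged, and the induction continues to time $n$. We conclude that $R_n\ge(n-t_K)n^{-1/200-o(1)}\ge n^{0.99}$. ∎

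## E Reading without disturbing (proof of Proposition 7)

For a standard $m$-dimensional Brownian motion $W$, define
$$T(r)=\inf\{u>0:\|W(u)\|_\infty\le ru\}.$$
By scaling, $T(r)$ has the law of $T(1)/r^2$. Also $\mathbb P(T(1)>u)\le2me^{-u/2}$, so $\mathbb ET(1)^2\le C\log^2m$. It is very likely that
$$1/8\le T(2)\le T(1/2)\le8m.\tag{14}$$
For the first inequality, use time inversion. A Brownian motion very likely has squared norm above $6m$ at time $8$, and then returns to squared norm $4m$ with probability at most $(2/3)^{(m-2)/2}$. In particular, $\mu=\mathbb ET(1)\ge1/4$.

**The schedule.** Let $\mathcal P$ be the program's coordinates. Add a gate $\mathsf g$ and two flags $\mathsf f_1,\mathsf f_2$. Put
$$\varepsilon_1=P^{-1000},\qquad \varepsilon_{i+1}=\varepsilon_i^{100}\ \ (i=1,2,3),\qquad G=\varepsilon_4^{-100}.$$
We keep two thresholds $b$ and $f$, initially $1$, and use two kinds of menu:
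$$\mathrm{Clamp}(i,b,a)=\{0,\ \pm\phi_i/b-1+\langle a,\phi\rangle\},$$
$$\mathrm{Arm}(\ell,i)=\{0,\ \ \phi_{\mathsf g}/b-1+\varepsilon_3\ell(\phi),\ \ 2\phi_{\mathsf g}/b-3+\varepsilon_2\phi_i/f\}.$$
The routine $\mathrm{Gate}(\ell,i)$ repeats the following $\lceil\varepsilon_3^{-1}\varepsilon_2^{-3}\rceil$ times: multiply $b$ by $\varepsilon_4^3$, run $\mathrm{Clamp}(\mathsf g,b,0)$, then run $\mathrm{Arm}(\ell,i)$.

Each instruction $(\mathcal T,\ell_0,a)$ becomes $\lceil1/(\mu\varepsilon_1^2)\rceil$ repetitions of this cycle:

1. *Reset.* Multiply $f$ by $\varepsilon_4^3$, and run $\mathrm{Clamp}(i,f/\varepsilon_1^2,0)$ for both flags $i$.
2. *Read.* Run $\mathrm{Gate}(\ell_0,\mathsf f_1)$. Then run $\mathrm{Gate}(\ell,\mathsf f_2)$ for each $\ell\in\mathcal T\cup\{\pm\phi_{\mathsf f_1}/f-3\}$.
3. *Discharge.* Run $\mathrm{Clamp}(\mathsf f_2,f,\varepsilon_1a)$.

There are at most $\varepsilon_3^{-1.1}$ menus, and the schedule has size $G$. The *carrier* of a menu is its clamped coordinate, or $\mathsf g$ for Arm. If the carrier $i$ has threshold $b'$, its *level* is $b'^2V_{ii}$. The *dose* of an instruction is $\varepsilon_1^2$ times the total weight of its discharges.

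**Step 1: coarse estimates.** Suppose that each instruction so far starts with its vector and slopes having $V_{\mathcal P}^{-1}$-norm at most $2P$. Step 2 will verify this.

Let $\varrho_{\mathsf g}$ be the coupling of $\mathsf g$ with the rest of $I$. Let $\varrho_{\mathsf f}$ be the coupling of the partition $\mathcal P,\{\mathsf f_1\},\{\mathsf f_2\}$. We show by induction over rounds that all phases are moderate and
$$V_{\mathcal P}\preceq e^{3P}\mathrm{Id},\qquad \varrho_{\mathsf g},\varrho_{\mathsf f}\le P^2\varepsilon_1.\tag{15}$$

Under (15), Lemma 8(a,b) bounds the blockwise norm of $S_I^j$ by $5P$. By (4), replacing $\phi_I^j$ by its blockwise version changes $\langle a,\phi_I^j\rangle$ by at most $P^4\varepsilon_1\|a\|_{\bar V^{-1}}$. In particular, for the gate and the flags,
$$0.98\le\sqrt{V_{ii}}\,\max_j|\phi_{I,i}^j|\le1.02\sqrt m.\tag{16}$$
A reset with level at most $1/2$ therefore has an entry above $1/G$ for some model. No active round of a reset starts at level $2m$ or more, so its weight is at most $3m$. By (M3), it ends at level at least $1/2$.

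Once the flags have been reset, every term carrying a factor $\varepsilon_1$, $\varepsilon_2$ or $\varepsilon_3$ in a menu is $o(1)$. The same reasoning then shows that:

- no active round of any phase starts at level $2m$ or more, so each phase has weight at most $3m$;
- each Clamp ends at level at least $1/2$.

Consequently the gate's level is always at most $3m$, and each flag always has $f^2V_{ii}\le\varepsilon_3^{-2}$. Each reset starts below level $1$ and ends with
$$\varepsilon_1^4/2\le f^2V_{ii}\le3m\varepsilon_1^4.$$
All slopes have $V_I^{-1}$-norm at most $C\varepsilon_4^{-3}$ when their phase starts, so the phases are moderate. Each dose is at most $13m$, which gives the bound on $V_{\mathcal P}$ in (15).

Apart from stray rounds, only discharges contribute to $\varrho_{\mathsf f}$. One with threshold $f'$ has weight $w\le\min\{3m,f'^2V_{ii}\}$, where $i=\mathsf f_2$. It contributes at most $2P\varepsilon_1w/(f'\sqrt{V_{ii}})$. The latest contributes at most $2P\varepsilon_1\sqrt{3m}$. The earlier ones have been followed by a reset and contribute at most $\varepsilon_4$ in total.

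Similarly, only Arm phases contribute to $\varrho_{\mathsf g}$. One with threshold $b'$ and weight $w$ contributes at most $\varepsilon_2^{0.9}w/(b'\sqrt{V_{\mathsf{gg}}})$. The latest contributes at most $2\varepsilon_2^{0.9}w$, and the earlier ones at most $\varepsilon_4^2$ in total. This proves (15).

The last calculation gives a finer estimate too. When the gate's current level is at least $1/8$, all Arm phases with earlier thresholds contribute at most $\varepsilon_4^2$. Let $w$ be the weight so far of the Arm phase with the current threshold. Then (4) gives
$$\Big|\frac{\phi_{I,\mathsf g}^j}b-\frac{S_{\mathsf g}^j}{bV_{\mathsf{gg}}}\Big|\le\varepsilon_4^{3/2}+\varepsilon_2^{0.8}w.\tag{17}$$

**Step 2: comparison with an ideal run.** Apply (J1), conditionally on the $\zeta^j$, to the sum of $\varepsilon_1\alpha_t\xi_t$ over the active rounds of discharges. Call the resulting Brownian motion $B_\circ$. Run the program on an ideal ensemble $(V^\circ,S^\circ)$ with the same $\zeta^j$, using the noise $B_\circ(h)-B_\circ(h-1)$ for its $h$th play. This run has the correct law. Work on the event that it wins.

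We prove by induction over instructions that
$$\text{the dose is }1\pm\varepsilon_1^{1/3}\text{ if the ideal run plays, and }0\text{ otherwise.}\tag{18}$$
Assume (18) for the earlier instructions. Let $(V^\circ,S^\circ)$ be the ideal state before the current one. Throughout the current instruction,
$$V_{\mathcal P}=V^\circ+\omega aa^\top+D,\qquad S_{\mathcal P}^j=S^{\circ j}+a\,\Xi^j+D^j,\tag{19}$$
where $\omega\le13m$ is the dose so far, $|\Xi^j|\le P^3$, $\pm D\preceq P^{-70}V^\circ$ and $\|D^j\|_{(V^\circ)^{-1}}\le P^{-70}$.

To see this, consider the two sources of error. First, within one instruction, Arm phases and stray rounds have
$$\sum\|x_{t,\mathcal P}\|^2_{V_{\mathcal P}^{-1}}\le12mP^2\varepsilon_3^{2-1.1}+Ge^{-G}\le\varepsilon_3^{1/2},$$
with the norm taken at the start of the instruction. By Lemma 8(c), their noise has norm at most $m\varepsilon_3^{1/4}$. Second, by (18) and Lemma 8(d), the noise of each earlier play differs from its ideal value by at most $2m(P\varepsilon_1^{1/3})^{1/4}$. Summing over at most $P$ instructions gives (19). At the start of the instruction, (19) uses only earlier rounds and supplies the bound $2P$ assumed in Step 1.

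Since $a_\ell^\top(V^\circ)^{-1}a=0$, the terms in $\omega$ and $\Xi^j$ do not affect the instruction's tests. So, throughout the instruction, each of them satisfies
$$|\ell(\phi_I^j)-\ell(\phi^{\circ j})|\le P^{-50}.\tag{20}$$

**Step 3: where a Clamp stops.** Consider a gate Clamp or a discharge, with carrier $i$ and threshold $b'$. Associate with it the *block*
$$W(u)=b'\big[B_i((u+\varepsilon_4^4)/b'^2)-B_i(\varepsilon_4^4/b'^2)\big],\qquad0\le u\le9m.$$
For a fixed carrier, the blocks use disjoint intervals of $B_i$. They are therefore independent Brownian motions, which we extend independently to $[0,\infty)$. Very likely, all of them satisfy (14) and Lemma 8(d).

Call $u=b'^2V_{ii}-\varepsilon_4^4$ the *position*. For $u\in[1/8,9m]$, Lemma 8(a) gives $S_i^j/(b'V_{ii})=W_j(u)/u\pm\varepsilon_4^{3/2}$. By Step 1, the nonzero entries of the Clamp are then $\pm W_j(u)/u-1$ up to an error $\tau$. Here $\tau=\varepsilon_4$ for the gate and $\tau=\varepsilon_1^{1/2}$ for a discharge.

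We claim that a Clamp starting at position at most $1/8$ ends at a position in
$$[\,T(1+2\tau),\ T(1-3\tau)+\tau\,].\tag{21}$$
At the time supplied by (M3), the level exceeds $1/2$ and $\|W(u)\|_\infty\le(1+2\tau)u$. This gives the lower end.

For the upper end, use Lemma 8(d). On the interval of length $4e^{-G}$ starting at $T(1-3\tau)$, all nonzero entries are at most $-\tau$. By (M2), no active round starts there. A single active round and all the stray rounds together advance the position by at most $2e^{-G}$, so the interval cannot be crossed.

Every gate Clamp starts below position $1/8$. By scaling, $\mathbb E[T(1-3\tau)-T(1+2\tau)]\le11\mu\tau$. Markov's inequality and a union bound show that, with probability $1-o(1)$, every gate Clamp ends within $2\sqrt{\varepsilon_4}$ of its $T(1)$.

**Step 4: the gate.** We show two properties of $\mathrm{Gate}(\ell,i)$.

*(i) If $\ell(\phi_I^j)\le-1$ for all $j$ throughout, then its Arm phases have no active rounds.*

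By Step 3, (17) and Lemma 8(d), each Arm phase starts with $\phi_{I,\mathsf g}^j/b\le1+\varepsilon_3^2$ for all $j$. Both nonzero entries are then below $-\varepsilon_3/2$. Stray rounds cannot change this, so (M2) gives (i).

*(ii) If one model $j$ has $\ell(\phi_I^j)\ge1$ throughout, then the routine ends with $f^2V_{ii}\ge3m$.*

Write $T=T(1)$ and $u_0=100\log m$. Call a block *favourable for $j$* if $T\le u_0$, $W_j(T)=T$, and for all $0\le u\le20u_0$,
$$W_j(T+u)-W_j(T)\ge10u-\varepsilon_3/100,\qquad |W_{j'}(T+u)-W_{j'}(T)|\le u_0\quad(j'\ne j).$$
By symmetry, the conditions at $T$ have probability at least $1/(4m)$. By the strong Markov property, the two displayed conditions are independent of these and of each other. The second has probability at least $1/2$.

For the first, put $h=\varepsilon_3/100$. The first passage time to $-h$ of a Brownian motion with drift $-10$ has density
$$h(2\pi u^3)^{-1/2}\exp\big(-(h-10u)^2/(2u)\big).$$
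Its integral over $[20u_0,20u_0+1]$ is at least $\varepsilon_3m^{-C}$. As $P$ is at least a large power of $m$, a block is favourable with probability at least $\varepsilon_3/P$. By a Chernoff bound, each Gate very likely has at least $\varepsilon_2^{-3}/(2P)$ favourable blocks for each $j$.

Consider the Arm phase of a favourable block. At position $T+u$ with $0\le u\le20u_0$, its weight is at most $u+2\sqrt{\varepsilon_4}$, and
$$\frac{W_j(T+u)}{T+u}-1\ge\frac{9u}{21u_0}-\frac{8\varepsilon_3}{100}.$$
By (17), the first nonzero entry is at least $\varepsilon_3/2$ for model $j$. By Lemma 8(d), the same holds at any position of the phase before $T$. So (M3) forces the position past $T+20u_0$.

For $u\in[10u_0,20u_0]$, every other model has $|\phi_{I,\mathsf g}^{j'}|/b\le1/4$ and causes no active round. Model $j$ has $\phi_{I,\mathsf g}^j/b\ge9$, so it uses the last entry. That entry therefore receives weight at least $2u_0$, which adds at least $\varepsilon_2^2$ to $f^2V_{ii}$. Summing over favourable blocks gives $f^2V_{ii}\ge1/(2P\varepsilon_2)\ge3m$, proving (ii).

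**Step 5: the instruction is executed.** Call a flag *alive* if $f^2V_{ii}\le4m\varepsilon_1^4$, and *dead* if $f^2V_{ii}\ge3m$. Both flags are alive after the reset.

If $\mathsf f_1$ is dead, (16) shows that both tests $\pm\phi_{\mathsf f_1}/f-3$ are at most $-2$ for all models. If it is alive after $\mathrm{Gate}(\ell_0,\mathsf f_1)$, choose $j$ with $|z_{\mathsf f_1}^j|\ge0.99$. The remaining Gates of the cycle increase $V_{\mathsf f_1\mathsf f_1}$ by a relative amount at most $\varepsilon_3^{1/2}$. By Lemma 8(c), one of the two tests stays above $1$ for this model.

Now combine Step 4 with (20) and the margin $2$. If the ideal condition holds, $\mathsf f_1$ is killed and $\mathsf f_2$ stays alive. If it fails, $\mathsf f_2$ is killed, either by a test in $\mathcal T$ or because $\mathsf f_1$ stays alive.

A discharge with a dead flag has no active rounds, so the dose is zero when the condition fails. A discharge with a live flag starts within $4m\varepsilon_1^4$ of position zero and ends in (21). The blocks are independent, and $\mathbb ET(1)^2\le C\log^2m$. By Chebyshev's inequality, the dose is $1\pm\varepsilon_1^{1/3}$ when the condition holds, except with probability at most $\varepsilon_1$. A union bound over instructions proves (18).

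Finally, apply (19) after the last instruction. Since $\|e_{\mathsf z}\|_{V_{\mathcal P}^{-1}}\le1$, it gives $\phi_{I,\mathsf z}^j\le-1/m+P^{-50}\le-1/(2m)$ for every $j$. ∎

## F The matching upper bound (proof of Theorem 2)

We return to the notation of Section 3. The idea is that, while the ensemble explores properly, $\|\cdot\|_{V_t}$ stays close to a deterministic norm. The covering argument of JAS can then use a much coarser net. Hwang and Oh (2026) obtain a similar saving by redrawing the ensemble.

Put $L=d\log(n/\delta)$ and $b=\beta_0/2$. By the theorem of JAS, we may assume $m\le2000L$. By (3) and Gaussian concentration, with probability $1-\delta/2$ we have, for all $t<n$ and all $j$,
$$\|\hat\theta_t-\theta_\star\|_{V_t}\le\sqrt2\beta_t,\qquad \|S_t^j\|_{V_t^{-1}}\le C\sqrt L,\qquad \|\theta_t^j-\theta_\star\|_{V_t}\le CLb.\tag{22}$$
We also use the elliptical potential bound $\sum_{s\le n}\|X_s\|^2_{V_{s-1}^{-1}}\le2d\log(1+n)\le CL$ (Abbasi-Yadkori et al., 2011).

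Call time $t$ *covered* if, for every $u\ne0$, at least $m/10$ models have $\langle u,S_t^j\rangle\ge\|u\|_{V_t}/20$. At a covered time, taking $u=V_t^{-1}x$ shows that for every $x$, at least $m/10$ models satisfy
$$\langle x,\theta_t^j-\theta_\star\rangle\ge(2-\sqrt2)\beta_t\|x\|_{V_t^{-1}}\ge b\|x\|_{V_t^{-1}}.$$

**Step 1: nearly optimal actions are well explored.** Define
$$w_t=\max_{x\in\mathcal X}\big(\|x\|_{V_t^{-1}}-\Delta(x)/b\big),$$
and let $x_t^+$ attain the maximum. The sequence $w_t$ is nonincreasing, and $\|x_\star\|_{V_t^{-1}}\le w_t\le1$.

Call round $s$ *lucky* if $J_s$ is among the $\lceil m/10\rceil$ models with the largest $\langle x_{s-1}^+,\theta_{s-1}^j\rangle$. By a Chernoff bound, with probability $1-\delta/4$ there are at least $t/20$ lucky rounds up to $t$, for all $CL\le t\le n$.

If time $s-1$ is covered and round $s$ is lucky, then with $\theta=\theta_{s-1}^{J_s}$,
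$$CLb\|X_s\|_{V_{s-1}^{-1}}\ge\langle X_s,\theta-\theta_\star\rangle\ge\langle x_{s-1}^+,\theta-\theta_\star\rangle-\Delta(x_{s-1}^+)\ge b\,w_{s-1}.$$
Suppose all times before $t$ are covered. Squaring and summing gives $w_s^2\le CL^3/(s+1)$ for all $s\le t$. In every round, (22) and the choice of $X_s$ give $\Delta(X_s)\le CLb(\|X_s\|_{V_{s-1}^{-1}}+w_{s-1})$. Hence $\sum_{s\le t}\Delta(X_s)^2\le CL^6b^2$.

**Step 2: a deterministic norm.** For each power of two $\tau\le n$, put
$$r_\tau(x)=\frac{\Delta(x)}b+\frac1{\sqrt\tau},\qquad N_\tau(u)=\max\Big\{\sqrt\lambda\|u\|,\ \max_{x\in\mathcal X}\frac{|\langle u,x\rangle|}{r_\tau(x)}\Big\}.$$
Take $\tau\le t+1<2\tau$, and suppose all times before $t$ are covered. Step 1 gives $\|x\|_{V_t^{-1}}\le CL^{3/2}r_\tau(x)$ for all $x\in\mathcal X$, and $\sum_{s\le t}r_\tau(X_s)^2\le CL^6$. Therefore
$$cL^{-3/2}N_\tau(u)\le\|u\|_{V_t}\le CL^3N_\tau(u)\quad\text{for all }u.\tag{23}$$

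**Step 3: closing the induction.** For each $\tau$, fix a $cL^{-5}$-net of the unit sphere of $N_\tau$, in that norm. These nets are deterministic and have at most $(1+\log_2n)(CL^5)^d$ points in total. Under the assumed bound on $m$, (J2) holds at all these points with probability $1-\delta/4$.

Suppose all times before $t$ are covered. By (22) and (23), moving from a point $u$ of the sphere to its nearest net point changes each $\langle u,S_t^j\rangle/\|u\|_{V_t}$ by at most $1/20$. So time $t$ is covered too. By induction, all times $t<n$ are covered with probability at least $1-\delta$, and (J3) completes the proof. ∎
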